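# On the complexity of recognizing a pseudoconvex quadratic fractional function

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the complexity of deciding whether the ratio between a quadratic function and the $p$-th power of an affine one is pseudoconvex on the interior of the nonnegative orthant. The data are rational, the affine function is positive on the closed orthant, and $p$ is a fixed rational number. The problem is in NC for $p\le 0$ and for $p\ge 2$, it is P-complete for $p=1$, and it is coNP-complete for every other $p$. Thus, unless P = NP, the affine denominator is an isolated tractable case. On simplices we prove the corresponding trichotomy with the power replaced by any fixed positive analytic function which is semialgebraic over the rationals.

**KeyWords** Generalized convexity, quadratic fractional functions, computational complexity.

**2020 Mathematics Subject Classification** 26B25, 90C32, 68Q17.

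## 1 Introduction

Pseudoconvexity guarantees that a stationary point is a global minimum, so it is useful to be able to recognize it from the data of a problem. For a quadratic function of nonnegative variables, Martos [18] and Cottle and Ferland [10] showed that it is enough to compute an inertia and to inspect some signs. At the other extreme, pseudoconvexity is NP-hard to decide for quartic polynomials [2], and so is the convexity of a cubic on a box [1].

The ratio between a quadratic and an affine function was studied on a half-space in [4], and the case of a squared denominator in [7]. For the affine denominator, Cambini and Martein [6] found the maximal domains of pseudoconvexity. Some of these are exteriors of quadratic cones. The inclusion of the orthant in such an exterior is expressed in [6] in terms of the data only for two and three variables.

This raises the question of how the difficulty depends on the denominator. Is there a test of Martos' type for the affine denominator, and what happens if that denominator is slightly changed? We will see that no such test exists unless P = NC. Moreover, raising the denominator to any rational power $p\in(0,2)$ other than 1 makes the problem coNP-complete. For $p\notin(0,2)$, on the contrary, a test of Martos' type always exists.

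The closest results on the algorithmic side concern copositivity. With one negative eigenvalue it reduces to convex programming [13, 16] and is polynomially decidable, while with two it is coNP-complete [9]. Polynomial solvability for $p=1$ is essentially a combination of [6] with the first of these facts, and the case $p=0$ is classical. To our knowledge, the lower bounds and the classification of the denominators are new.

In Section 2 we describe the domains of pseudoconvexity for a general denominator. In Section 3 we state the classification and prove membership in coNP. The polynomial cases are treated in Section 4 and the lower bounds in Section 5.

## 2 Domains of pseudoconvexity

Let $h$ be a positive real analytic function on an open interval $I$. We study

$$f(x)=\frac{N(x)}{h(\ell(x))},\qquad N(x)=\tfrac12x^TQx+q^Tx+q_0,\qquad \ell(x)=d^Tx+d_0, \tag{2.1}$$

on $D=\{x\in\Re^n:\ell(x)\in I\}$, where $Q$ is symmetric and $d\ne0$.

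The *matrix* of a quadratic function $\varphi$ is the symmetric matrix whose quadratic form takes the value $\varphi(x)$ at $(1,x)$. We use the following notation:

- $\nu_-$ is the number of negative eigenvalues, $|\cdot|$ is the Euclidean norm, and $e$ is the vector of ones;
- $T_s(\sigma)=h(s)+h'(s)(\sigma-s)+\frac12h''(s)(\sigma-s)^2$, and $H_0(s)$ is its $2\times2$ matrix;
- $A$ and $H(s)$ are the matrices of $N$ and of $T_s\circ\ell$, and $M(s,t)=A-tH(s)$;
- $\Delta(s)=-\det H_0(s)=\frac14(h'^2-2hh'')=-h^{3/2}(\sqrt h)''$;
- $y^1,\dots,y^{n-1}$ is a basis of $d^\perp$.

We need two known facts. First (see [5, 11]), a $C^2$ function $f$ is pseudoconvex on an open convex set if and only if every critical point is a local minimum and, at every point,

$$u^T\nabla f(x)=0\ \Rightarrow\ u^T\nabla^2f(x)u\ge0. \tag{2.2}$$

Condition (2.2) is also necessary for quasiconvexity. Second (see [8]), for a symmetric matrix $K$,

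$$\nu_-\begin{pmatrix}0&B\\B^T&K\end{pmatrix}=\operatorname{rank}B+\nu_-(K|_{\operatorname{Ker}B}). \tag{2.3}$$

**Lemma 2.1** *If $\nabla f(x)\neq0$, then (2.2) holds at $x$ if and only if $\nu_-(M(\ell(x),f(x)))\le1$.*

*Proof* Set $s=\ell(x)$, $t=f(x)$ and $\varphi=N-t\,T_s\circ\ell$. We have
$$h(\ell(y))(f(y)-t)=\varphi(y)+O(|y-x|^3).$$
Hence $\varphi(x)=0$, $\nabla\varphi(x)=h(s)\nabla f(x)$, and the forms $\nabla^2\varphi$ and $h(s)\nabla^2f(x)$ agree on $\nabla f(x)^\perp$. The matrix of $\varphi$ is $M(s,t)$. Moving the origin to $x$ and applying (2.3), we obtain
$$\nu_-(M(s,t))=1+\nu_-\big(\nabla^2f(x)|_{\nabla f(x)^\perp}\big).\qquad\square$$

**Theorem 2.1** *Assume that $N$ is not a function of $\ell$ alone, and let $S\subseteq D$ be nonempty, open and convex. Then pseudoconvexity and quasiconvexity of $f$ on $S$ are both equivalent to the following pair of conditions:*

$$\nu_-(M(\ell(x),f(x)))\le1\quad\text{for every }x\in S; \tag{2.4}$$

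$$(y^j)^T(Qx+q)\ne0\quad\text{for every }x\in S\text{ and every }j\text{ with }(y^j)^TQy^j<0. \tag{2.5}$$

*Proof* Pseudoconvexity implies quasiconvexity. Let $f$ be quasiconvex. Since $f$ is analytic and nonconstant, its noncritical points are dense. The set of matrices with $\nu_-\le1$ is closed, so Lemma 2.1 gives (2.4). If (2.5) failed at $x$, then $x$ would be a strict maximum of $f$ along the direction $y^j$.

Now assume (2.4) and (2.5). By Lemma 2.1, (2.2) holds at the noncritical points. It is therefore enough to show that a critical point $x^*\in S$ is a local minimum. Set $s=\ell(x^*)$, $t=f(x^*)$ and $K=Q-th''(s)dd^T$, so that $K=h(s)\nabla^2f(x^*)$. With $\sigma=d^Ty$ we have

$$h(s+\sigma)\,(f(x^*+y)-t)=\tfrac12y^TKy+\rho(\sigma), \tag{2.6}$$

where $\rho$ is analytic and $\rho(\sigma)=O(\sigma^3)$.

Suppose that $u^TKu<0$, $u^TKy=0$ and $Ky\ne0$. As $\varepsilon\downarrow0$, the direction of $\nabla f(x^*+\varepsilon y)$ tends to that of $Ky$, so the projection of $u$ on $\nabla f(x^*+\varepsilon y)^\perp$ tends to $u$. Then (2.2) fails at a noncritical point, which is impossible. Consequently, either $K\succeq0$, or $\operatorname{Ker}K$ contains the hyperplane $(Ku)^\perp$ and $K\preceq0$.

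Since $x^*$ is critical, $(y^j)^T(Qx^*+q)=0$ for every $j$. If all the numbers $(y^j)^TKy^j$ were zero, semidefiniteness would give $Qy^j=Ky^j=0$ and hence $q^Ty^j=0$. Then $N$ would be a function of $\ell$. So one of these numbers is nonzero, and by (2.5) it is positive. It follows that $K\succeq0$.

Completing the square, we can write the right-hand side of (2.6) as $|\eta(y)|^2-k(\sigma)$. Here $k(\sigma)=-c\sigma^2-\rho(\sigma)$ with $c\ge0$, and $\eta$ is a nonempty list of linear forms which, together with $\sigma$, are independent. If $k\le0$ near $0$, then $x^*$ is a local minimum.

Otherwise $k$ has a zero of finite order at least 3 and is positive on one side of $0$. On that side $(\sqrt k)''>0$ for small $\sigma$. Choose $a,b$ with $\eta(a)=0$, $d^Ta=1$, $|\eta(b)|=1$ and $d^Tb=0$. Along the curve $x(\sigma)=x^*+\sigma a+\sqrt{k(\sigma)}\,b$ we have $f=t$ and $b^T\nabla f>0$. Differentiating twice gives
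$$(x')^T\nabla f=0,\qquad (x')^T\nabla^2f\,x'=-(\sqrt k)''\,b^T\nabla f<0.$$
This contradicts (2.2) at a noncritical point. $\square$

**Remark 2.1** When $h(s)=s$, the matrix $H(s)$ is constant, so (2.4) involves only the value $f(x)$. If moreover $\nu_-(Q)=1$ and $q,d$ belong to the range of $Q$, a Schur complement turns (2.4) into the second order inequality of [6, Theorem 2.2].

The dependence on $s$ and $t$ can always be confined to a matrix of order two.

**Lemma 2.2** *There exist an integer $\nu_0$ and symmetric $2\times2$ matrices $A_0,Z$, depending only on $N$ and $\ell$, such that*
$$\nu_-(M(s,t))=\nu_0+\nu_-\big(Z(A_0-tH_0(s))Z\big).$$

*Proof* Taking $\ell$ as the first affine coordinate, $M(s,t)$ becomes
$$\begin{pmatrix}A_1-tH_0(s)&B^T\\B&C\end{pmatrix}.$$
Let $C^+$ be the pseudoinverse of $C$. Set $A_0=A_1-B^TC^+B$ and $B_0=B-CC^+B$, and let $Z$ be the orthogonal projector on $\operatorname{Ker}B_0$. Eliminating the nonsingular part of $C$ and applying (2.3), we obtain the formula with $\nu_0=\nu_-(C)+\operatorname{rank}B_0$. $\square$

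The next theorem produces exterior domains wherever $\sqrt h$ has a negative second derivative.

**Theorem 2.2** *Assume that $\Delta>0$ on an open interval $J\subseteq I$, and let*

$$N(x)=|\eta(x)|^2-g(\ell(x)). \tag{2.7}$$

*Here $g$ is a quadratic polynomial with positive definite matrix $G_0$, the map $\eta:\Re^n\to\Re^r$ is affine with $r\ge1$, and the linear parts of $\eta_1,\dots,\eta_r,\ell$ are independent. For $s\in J$, let $t_-(s)<0<t_+(s)$ be the roots of $\det(G_0+tH_0(s))=0$, and set $R_\pm=\sqrt{g+t_\pm h}$.*

*Then $0\le R_-<R_+$ and $R_+$ is analytic. On an open convex set $S$ with $\ell(S)\subseteq J$, the function $f$ is pseudoconvex, or equivalently quasiconvex, if and only if no $x\in S$ satisfies*

$$R_-(\ell(x))<|\eta(x)|<R_+(\ell(x)). \tag{2.8}$$

*Proof* As a polynomial in $t$, the determinant has leading coefficient $-\Delta<0$ and is positive at $t=0$. Its roots are therefore simple and analytic in $s$, and $G_0+tH_0(s)\succ0$ exactly between them. The form $G_0+t_\pm H_0(s)$ is positive semidefinite and has the value $g(s)+t_\pm h(s)$ at $(1,s)$. Hence $R_\pm$ are real.

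By independence, $M(s,t)$ is congruent to the direct sum of an identity matrix, a null matrix and $-(G_0+tH_0(s))$. So the inequality in (2.4) fails at $x$ if and only if $t_-(\ell(x))<f(x)<t_+(\ell(x))$. Since $|\eta|^2=g(\ell)+f\,h(\ell)$, this is (2.8). Condition (2.5) is void because $Q$ is positive semidefinite on $d^\perp$. $\square$

**Example 2.1** Let $h(s)=s^p$ with $0<p<2$, so that $\Delta>0$ on $(0,\infty)$. Take $g(s)=ps^2+2-p$. Setting $\rho=g(s)+ts^p$ and $\sigma=s(1+z)$, the polynomial $g(\sigma)+tT_s(\sigma)$ becomes
$$\rho+p\big[\rho+(2-p)(s^2-1)\big]z+\tfrac p2\big[(p-1)\rho+(2-p)\big((1+p)s^2+1-p\big)\big]z^2.$$
Its discriminant is $p(2-p)\big[\rho^2-2(1+s^2)\rho+p(2-p)(s^2-1)^2\big]$. Therefore

$$R_\pm(s)^2=1+s^2\pm\sqrt{4s^2+(1-p)^2(s^2-1)^2}. \tag{2.9}$$

In particular $R_-(1)=0$, $R_+(1)=2$, and $R_+(s)\le2s$ for $s\ge1$. Near $s=1$ we have $R_+^2=(1+s)^2+(1-p)^2(s-1)^2+O(|s-1|^3)$, so that

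$$R_+''(1)=\tfrac12(1-p)^2. \tag{2.10}$$

For $p=1$ we get $R_+(s)=1+s$, and the outer domain is the exterior of a convex cone, as in [6]. For $p\ne1$ the solid $|\eta|<R_+(\ell)$ is not convex. This difference is responsible for the jump in complexity.

## 3 Pseudoconvexity on the nonnegative orthant and on a simplex

From now on $h$ is fixed and, besides being positive and analytic, is *algebraic*. By this we mean that its graph is a semialgebraic set defined over $\mathbb Q$. An example is $s^p$ on $(0,\infty)$ with $p$ rational. The data of $N$ and $\ell$ are rational and written in binary, and $n$ is part of the input.

We ask whether $f$ is pseudoconvex on $\operatorname{int}X$ in two settings:

- Problem $\mathcal O(p)$: $h(s)=s^p$ with $p$ rational, $X=\Re^n_+$, $d\in\Re^n_+\setminus\{0\}$ and $d_0>0$;
- Problem $\mathcal S(h)$: $X\subset D$ is an $n$-dimensional simplex, given by its rational vertices.

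Recall that NC is the class of problems solvable in polylogarithmic time by polynomially many processors [15]. Characteristic polynomials can be computed in NC [12]. The same holds for the inertia and the pseudoinverse of a rational symmetric matrix, by Descartes' rule and the Cayley–Hamilton theorem. Thus a test of Martos' type, meaning a bounded number of rounds of such computations and of sign checks, is an NC test.

Our main result is the following.

**Theorem 3.1** *Let $h$ be positive, analytic and algebraic on $I$.*

*i) If $\sqrt h$ is convex, then $\mathcal S(h)$ is in NC.*

*ii) If $\sqrt h$ is not convex and $h$ is a polynomial of degree at most two, then $\mathcal S(h)$ is P-complete.*

*iii) In any other case $\mathcal S(h)$ is coNP-complete.*

*Likewise, $\mathcal O(p)$ is in NC for $p\le0$ and for $p\ge2$, is P-complete for $p=1$, and is coNP-complete for $p\in(0,1)\cup(1,2)$.*

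*All these statements also hold for the question whether $f$ is quasiconvex on $X$.*

The NC case is Theorem 4.1. The P-complete case follows from Theorems 4.2 and 5.1, and the coNP-complete case from Theorems 3.2 and 5.2.

The lower bounds also hold for pseudoconvexity on the closed set $X$. We do not claim the upper bounds for that variant, which involves the critical points on the boundary.

We start with some reductions which are common to the upper bounds. By the Tarski–Seidenberg theorem [3], a fixed first order statement about $h$ and a bounded number of parameters is equivalent to a fixed Boolean combination of polynomial inequalities in those parameters, with rational coefficients. It can therefore be evaluated in NC.

The function $N$ depends only on $\ell$ exactly when $Qy^j=0$ and $q^Ty^j=0$ for every $j$. In this case pseudoconvexity and quasiconvexity are statements of the above kind, in three coefficients and the endpoints of $\ell(X)$.

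In the remaining case Theorem 2.1 applies. Condition (2.5) on $\operatorname{int}X$ says that certain nonconstant affine functions do not change sign on $X$. This is read from their coefficients, or from their values at the vertices. The objects of Lemma 2.2 are also computable in NC. By continuity, both quasiconvexity and (2.4) hold on $\operatorname{int}X$ if and only if they hold on $X$. Consequently, *for each upper bound it only remains to test (2.4) on $X$.*

Let $V$ be the identity matrix of order $n+1$ if $X$ is the orthant. If $X$ is a simplex with vertices $v^i$, let $V$ have columns $(1,v^i)$. Set $\Sigma=\{\xi\in\Re_+^{n+1}:e^T\xi=1\}$. Then $x\in X$ if and only if $V\xi=u\,(1,x)$ for some $\xi\in\Sigma$ and $u>0$.

The next proof uses minimal supports, in the spirit of Vavasis [21].

**Theorem 3.2** *Problems $\mathcal O(p)$ and $\mathcal S(h)$ belong to coNP.*

*Proof* Set $G=V^TAV$. Write $V\xi=(u,w)$ and define $L\xi=(e^T\xi,\ u,\ d^Tw+d_0u)$. When $u>0$, the values of $\ell$ and $N$ at $x=w/u$ are determined by $L\xi$ and $\xi^TG\xi$. Hence so is the validity of (2.4) at $x$.

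Suppose that (2.4) fails at the point corresponding to $\xi^*\in\Sigma$. On the polytope $\{\xi\ge0:L\xi=L\xi^*\}$, choose a minimum point $\xi^-$ and a maximum point $\xi^+$ of $\xi^TG\xi$, with minimal supports $\Gamma^-$ and $\Gamma^+$. The segment joining them contains a point where the form has the same value as at $\xi^*$, so (2.4) fails there too.

For an index set $\Gamma$, let $L_\Gamma$ consist of the corresponding columns of $L$, and consider the subspace
$$U_\Gamma=\{\zeta:\ \zeta_i=0\text{ for }i\notin\Gamma,\ \ (G\zeta)_\Gamma\in\operatorname{range}L_\Gamma^T\}.$$
The Lagrange conditions give $\xi^\pm\in U_{\Gamma^\pm}$. If $0\ne\zeta\in U_{\Gamma^\pm}$ and $L\zeta=0$, then $\zeta^TG\zeta=\zeta^TG\xi^\pm=0$ and $e^T\zeta=0$. Moving along $\zeta$ would then give an optimal point with smaller support. So $L$ is injective on $U_{\Gamma^\pm}$, and $U=U_{\Gamma^-}+U_{\Gamma^+}$ has dimension at most 6.

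The pair $\Gamma^-,\Gamma^+$ is the certificate. The verifier computes a rational basis of $U$ and checks that $\dim U\le6$. It then decides whether (2.4) fails for some $\xi\in U\cap\Sigma$ with $u>0$. By Lemma 2.2, this is an existential sentence in a bounded number of variables, with $O(n)$ polynomials of bounded degree. Such a sentence is decidable in polynomial time [3]. $\square$

## 4 On the polynomially solvable cases

Both algorithms rest on an elementary observation.

**Lemma 4.1** *Suppose that the Hessian of a quadratic function has at most one negative eigenvalue on the space of directions of a polytope. Then its maximum on the polytope is attained on a face of dimension at most one.*

*Proof* Every face of dimension at least two has a direction along which the function is convex. From a relative interior point we can move along that direction, or its opposite, to a smaller face where the value is at least as large. $\square$

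**Theorem 4.1** *Let $\sqrt h$ be convex. Then (2.4) holds on a simplex $X\subset D$ if and only if it holds on the faces of dimension at most two. It holds on $\Re^n_+\subset D$ if and only if it holds on the faces of dimension at most three. Consequently $\mathcal S(h)$ is in NC, and so is $\mathcal O(p)$ for $p\notin(0,2)$.*

*Proof* Since $h>0$ and $\Delta\le0$, we have $H(s)\succeq0$. Let $X$ be a simplex, and assume (2.4) on its faces of dimension at most two. Take $x\in X$, and set $s=\ell(x)$ and $X_s=\{y\in X:\ell(y)=s\}$.

The vertices and edges of $X_s$ lie in faces of $X$ of dimension at most two. On the vectors $(0,y)$ with $y\in d^\perp$, the form $M(s,t)$ equals $\frac12y^TQy$. Hence (2.4) at a vertex of $X_s$ gives $\nu_-(Q|_{d^\perp})\le1$.

By Lemma 4.1, the function $f=N/h(s)$ attains its maximum on $X_s$ at a point $x'$ where (2.4) holds. Since $M(s,f(x))\succeq M(s,f(x'))$, it holds at $x$ as well.

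For the orthant, apply this to the simplices $\{x\ge0:e^Tx\le K\}$ with $K>0$. The points of their two-dimensional faces have at most three nonzero coordinates.

Finally, there are $O(n^3)$ faces to examine. On each of them, (2.4) is a fixed first order statement in $\nu_0,A_0,Z$ and the boundedly many coefficients of the restrictions of $N$ and $\ell$. All these statements can be evaluated in parallel. $\square$

The following example shows that no bound on the dimension of the faces works when $0<p<2$.

**Example 4.1** In Example 2.1 take $n\ge2$, $\ell=1+x_n$ and $\eta_i=3(x_i-\ell)$ for $i<n$. On a face of $\Re^n_+$ of dimension at most $n-2$, some $x_i$ with $i<n$ vanishes. Hence $|\eta|\ge3\ell>R_+(\ell)$, and (2.4) holds there. Nevertheless, at $x=(\frac43,1,\dots,1,0)$ we have $\ell=|\eta|=1$, so (2.8) is satisfied. Thus $f$ is not pseudoconvex on $\operatorname{int}\Re^n_+$.

In the next theorem we use the fact that copositivity of a rational symmetric matrix with $\nu_-\le1$ is decidable in polynomial time ([9, Lemma 2]; see also [13, 16]).

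**Theorem 4.2** *If $h$ is a polynomial of degree at most two, then $\mathcal S(h)$ is in P. The same holds for $\mathcal O(1)$.*

*Proof* The matrix $H(s)=H$ is constant, so (2.4) means that $f(X)$ is contained in
$$\Lambda=\{t:\nu_-(A-tH)\le1\}.$$
By Lemma 2.2, $\Lambda$ is a union of boundedly many disjoint closed intervals. Their finite endpoints are roots of the trace or of the determinant of the $2\times2$ matrix in that lemma. They are thus algebraic numbers of bounded degree and polynomial size, computable in polynomial time.

Since $f(X)$ is an interval, it is enough to test whether $t_1\le f\le t_2$ on $X$ for each component $[t_1,t_2]$ of $\Lambda$. An infinite endpoint requires no test. Set $G(t)=V^T(A-tH)V$, so that $\nu_-(G(t_i))\le1$.

The inequality $f\le t_2$ means that the form $G(t_2)$ is nonpositive on $\Sigma$. By Lemma 4.1, this can be checked on the edges of $\Sigma$.

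The inequality $f\ge t_1$ means that $G=G(t_1)$ is copositive. Since $G$ may be irrational, we round it. Let $m$ be the minimum of its form on $\Sigma$, attained at a point $\xi$ with minimal support $\Gamma$. The principal submatrix $G_\Gamma$ is positive definite on $e^\perp$, so the system $G_\Gamma\xi_\Gamma=me$, $e^T\xi_\Gamma=1$ in the unknowns $(\xi_\Gamma,m)$ is nonsingular.

By Cramer's rule, $m$ is an algebraic number of bounded degree and polynomially bounded logarithmic height. Liouville's inequality then provides a computable $\delta>0$, of polynomial size, such that either $m\ge0$ or $m<-\delta$.

Approximate $G$ within $\delta/2$ in spectral norm by a rational symmetric matrix, and add $\frac\delta2\,\mathrm{Id}$. The result $\tilde G$ satisfies $G\preceq\tilde G\preceq G+\delta\,\mathrm{Id}$. Hence $\nu_-(\tilde G)\le1$, and $\tilde G$ is copositive if and only if $G$ is. The quoted test applies to $\tilde G$. $\square$

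## 5 The hard cases

In this section $\sqrt h$ is not convex, and all the instances have the form (2.7). We fix the following objects independently of the input.

- For $\mathcal S(h)$: a rational $s_0$ with $\Delta(s_0)>0$, a rational $g$ as in Theorem 2.2, and $J_0=[s_0,s_0+\kappa]$. Here $\kappa\in(0,1]$ is rational and so small that $J_0\subset I$ and $\Delta>0$ on $J_0$.
- For $\mathcal O(p)$: $s_0=\kappa=1$, $J_0=[1,\infty)$, and the polynomial $g$ of Example 2.1.

Write $R=R_+$. In both cases there is an integer $C_0$ such that

$$R(s)\le C_0(1+s-s_0),\qquad s\in J_0. \tag{5.1}$$

When $\ell(X)\subseteq J_0$, Theorem 2.2 has two consequences.

a) If $|\eta|>R(\ell)$ on $X$, then $f$ is pseudoconvex on $X$. Indeed, the inequality persists on an open convex neighbourhood of each segment of $X$.

b) If (2.8) holds at a point of $X$, then it holds at an interior point, so $f$ is not quasiconvex on $\operatorname{int}X$.

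Every instance below falls under a) or b). This is why the lower bounds apply to all the variants of the problem.

**Theorem 5.1** *If $\sqrt h$ is not convex, then $\mathcal S(h)$ is P-hard. The same holds for $\mathcal O(p)$ with $0<p<2$.*

*Proof* Feasibility of a system of linear inequalities with integer data is P-complete [15], and hence so is infeasibility. With slack variables, the system takes the form $Ex=b$, $x\ge0$, where $E$ has independent rows.

By Cramer's rule and Farkas' lemma, we can write down a power of two $K$, of polynomial size, such that one of the following holds:

- the system has a solution with $e^Tx\le K$;
- there exists $w$ with $w^TE\ge0$, $w^Tb=-1$ and $|w|\le K$.

In the second case $K|Ex-b|\ge w^T(Ex-b)\ge1$ for every $x\ge0$.

Fix a rational $\rho_0\in(R_-(s_0),R(s_0))$. Add two scalar variables $y,z$ and set
$$\ell=s_0+\frac{\kappa y}K,\qquad \eta=\big(\rho_0+3C_0(\ell-s_0)+z,\ \ 3C_0K(Ex-b)\big).$$
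Let $X$ be the orthant, or the simplex cut from it by $e^Tx+y+z\le K$. The independence required by Theorem 2.2 holds, $\ell(X)\subseteq J_0$, and the data are computable in logarithmic space.

If the system is feasible, (2.8) holds at a point $(x,0,0)\in X$, so b) applies. Otherwise, by (5.1),
$$|\eta|\ge3C_0\max\{1,\ell-s_0\}>R(\ell)\quad\text{on }X,$$
so a) applies. $\square$

**Remark 5.1** For $p=1$ these instances have $\nu_-(Q)=1$ and belong to case v) of [6, Theorem 3.3]. Unless P = NC, the three-dimensional conditions of [6] have no extension of Martos' type to arbitrary $n$.

For coNP-hardness we need $R''(s_0)>0$. On the orthant this is given by (2.10) whenever $p\ne1$. For a general denominator it is provided by the following lemma.

**Lemma 5.1** *If $\sqrt h$ is not convex and $h$ is not a polynomial of degree at most two, then $s_0$ and $g$ can be chosen so that $R''(s_0)>0$.*

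*Proof* By analyticity there is a rational $s_0$ with $\Delta(s_0)>0$ and $h'''(s_0)\ne0$. The polynomial $T_{s_0}$ has a real root $a$, and $a\ne s_0$. Take $g(\sigma)=(\sigma-a)^2+\delta^2$. Expanding in powers of $\sigma-a$, we find
$$\det(G_0+tH_0(s))=\delta^2+c(s)t-\Delta(s)t^2,\qquad c(s)=T_s(a)+\tfrac12\delta^2h''(s).$$
Thus $t_+=(c+W)/(2\Delta)$, where $W=\sqrt{c^2+4\Delta\delta^2}$.

Let $\delta\downarrow0$, evaluating all functions and their derivatives at $s_0$. We have $c=O(\delta^2)$ and $c''=O(1)$. Since $\frac{\partial}{\partial s}T_s(a)=\frac12h'''(s)(a-s)^2$, the derivative $c'$ tends to a limit $c_1\ne0$. Hence $W\sim2\delta\sqrt\Delta$, and the identity $WW'=cc'+2\Delta'\delta^2$ gives $W'=O(\delta)$. Differentiating again,
$$WW''=c'^2+cc''+2\Delta''\delta^2-W'^2\ \longrightarrow\ c_1^2>0.$$
It follows that $t_+\to0$, $t_+'$ is bounded and $t_+''\to+\infty$.

From $R^2=g+t_+h$ we conclude that $R\to|s_0-a|>0$, $R'$ is bounded and $R''\to+\infty$. Fix $\delta$ so that $R''(s_0)>0$. The inequality persists when the coefficients of $g$ are replaced by nearby rational numbers. $\square$

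The next lemma is a version, with an explicit gap, of the theorem of Pardalos and Vavasis [19] on quadratic programs with one negative eigenvalue. It uses the Klee–Minty cube [17], all of whose vertices appear in a suitable planar projection [14]. A different reduction with an explicit gap is given in [9].

**Lemma 5.2** *From an instance of Subset Sum one can construct in polynomial time a nonempty rational polytope $\Pi=\{x\ge0:Ex=b\}\subseteq[0,1]^n$, a rational affine function $\theta$ and a rational $\gamma\in(0,1/n]$ such that:*

*i) the rows of $E$ and the linear parts of $\theta$ and $x_1$ are independent, $|\nabla\theta|\le2$, and $|\theta|\le2$ on $\Pi$;*

*ii) the minimum of $\theta(x)-x_1^2$ on $\Pi$ equals $-\gamma$ if the instance is solvable, and is at least $\gamma$ otherwise.*

*Proof* The instance asks for $\omega\in\{0,1\}^m$ with $c^T\omega=c_0$, where the $c_k$ are positive integers. We may assume that $m\ge2$ and $0<c_0<e^Tc$. Set $\beta=1/(8e^Tc)$ and $\gamma=\beta^{2m}/2$.

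Let $x$ consist of $z_1,\dots,z_m$, with $x_1=z_1$, and of the slack variables
$$u_k=z_k-\beta z_{k+1},\qquad v_k=1-z_k-\beta z_{k+1}\quad(k=1,\dots,m),\qquad \tfrac14\pm(c^Tz-c_0),$$
where $z_{m+1}=0$. The equations defining the slacks form the system $Ex=b$. Then $n=3m+2$ and $\Pi\subseteq[0,1]^n$. Define
$$\theta=z_1-(\beta-\beta^2)\sum_{k=2}^m\beta^{2k-4}z_k-\gamma.$$
Property i) holds, because each equation has its own slack variable, while $\theta$ involves $z_2$ and no slack. Summing the identities
$$u_kv_k=z_k(1-z_k)-\beta^2z_{k+1}(1-z_{k+1})-(\beta-\beta^2)z_{k+1}$$
with weights $\beta^{2k-2}$, we obtain on $\Pi$

$$\theta-z_1^2=\sum_{k=1}^m\beta^{2k-2}u_kv_k-\gamma. \tag{5.2}$$

Given $\omega\in\{0,1\}^m$, define $z(\omega)$ by backward recursion, imposing $u_k=0$ if $\omega_k=0$ and $v_k=0$ if $\omega_k=1$. Then $z,u,v\ge0$ and $|z_k(\omega)-\omega_k|\le\beta$, so that $|c^Tz(\omega)-c^T\omega|\le\frac18$. Some point of the segment from $z(0)$ to $z(e)$ has $c^Tz=c_0$, hence $\Pi\ne\emptyset$. If $c^T\omega=c_0$, then $z(\omega)$ gives a point of $\Pi$ where (5.2) takes its least possible value $-\gamma$.

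Conversely, suppose that (5.2) is less than $\gamma$ at a point of $\Pi$. Then $\min\{u_k,v_k\}\le\beta$ for every $k$, so each $z_k$ is within $2\beta$ of some $\omega_k\in\{0,1\}$. It follows that $|c^T\omega-c_0|\le\frac12$, and therefore $c^T\omega=c_0$. $\square$

We now let the curvature of $R$ supply the term $-x_1^2$. As in [9], the equations are imposed by a penalty and the affine term is placed inside a square.

**Theorem 5.2** *Under the assumptions of Lemma 5.1, $\mathcal S(h)$ is coNP-hard. The same holds for $\mathcal O(p)$ with $p\in(0,1)\cup(1,2)$.*

*Proof* By Lemma 5.1 or by (2.10), we may assume that $R''(s_0)>0$. Take $\Pi,\theta,\gamma$ from Lemma 5.2. By Hoffman's error bound (see [20, Theorem 10.5]), we can compute an integer $K$ of polynomial size such that
$$\operatorname{dist}(x,\Pi)\le K|Ex-b|\qquad\text{for every }x\ge0.$$

Set $\varepsilon=\varepsilon_0\gamma$, where the rational constant $\varepsilon_0\in(0,\kappa]$ will be chosen small, independently of the instance. The numbers $R(s_0),R'(s_0),R''(s_0)$ are fixed and algebraic, so we can compute rational approximations $r_0,r_1,r_2$ of them within $\varepsilon^3$ in polynomial time. Define
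$$\ell=s_0+\varepsilon x_1,\qquad \eta_0=r_0+\varepsilon r_1x_1+\tfrac12\varepsilon^2r_2\,\theta(x),\qquad \eta=\Big(\eta_0,\ \frac{3C_0K}\varepsilon(Ex-b)\Big).$$
Let $X$ be the orthant, or the simplex $\{x\ge0:e^Tx\le n\}$. Then $\Pi\subseteq X$ and $\ell(X)\subseteq J_0$. For small $\varepsilon_0$ we have $r_2>0$, so the independence required by Theorem 2.2 follows from i) of Lemma 5.2.

Take $x\in X$, let $\bar x$ be the nearest point of $\Pi$, and set $\delta=|x-\bar x|$.

*Case $\delta>\varepsilon$.* Since $x_1\le1+\delta$ and $\varepsilon\le1$, (5.1) gives

$$R(\ell(x))\le C_0(2+\delta)<\frac{3C_0\delta}\varepsilon\le|\eta(x)|. \tag{5.3}$$

*Case $\delta\le\varepsilon$.* Now $0\le x_1\le2$. Taylor's formula and i) of Lemma 5.2 give

$$\eta_0(x)-R(\ell(x))=\tfrac12\varepsilon^2R''(s_0)\big(\theta(\bar x)-\bar x_1^2\big)+O(\varepsilon^3), \tag{5.4}$$

with a constant depending only on $R$ and $s_0$. Since $\varepsilon^3=\varepsilon_0\gamma\varepsilon^2$, we can choose $\varepsilon_0$ so that the remainder is smaller in absolute value than $\frac12\varepsilon^2R''(s_0)\gamma$.

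In this case we also have $\eta_0(x)=R(s_0)+O(\varepsilon)$ and $\ell(x)=s_0+O(\varepsilon)$. As $R_-$ is continuous and $R_-(s_0)<R(s_0)$, a further decrease of $\varepsilon_0$ ensures that

$$\eta_0(x)>R_-(\ell(x))\ge0. \tag{5.5}$$

If the Subset Sum instance is unsolvable, then $\theta-x_1^2\ge\gamma$ on $\Pi$. By (5.3) and (5.4), $|\eta|>R(\ell)$ on the whole of $X$, so a) applies.

If it is solvable, take $x\in\Pi$ with $\theta(x)-x_1^2=-\gamma$. At this point $|\eta|=\eta_0$, and (5.4) and (5.5) give (2.8), so b) applies.

Hence $f$ is pseudoconvex exactly when the instance is unsolvable. This also completes the proof of Theorem 3.1. $\square$
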